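# A Sharp Accuracy–Robustness Trade-off from the Poincaré and Cheeger Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a trade-off between standard and adversarial risk that holds for every measurable predictor, in every dimension and for every perturbation norm. It makes the following statement exact:

> *The unavoidable price of adversarial robustness is the spectral gap of the data.*

Bahmani bounded this price using a quantity that resembles a Poincaré constant. We use the Poincaré constant itself, obtain optimal coefficients, and show that the resulting trade-off is equivalent to the Poincaré inequality. As an example, we find the robustness threshold for polynomial ridge targets with Gaussian covariates, up to absolute constants. Finally, for covariates with Cheeger constant $h$, we show that the excess adversarial squared error at radius $\epsilon$ is at least $\tanh^2(h\epsilon/2)$ times the signal variance. This factor is optimal for every $\epsilon$, and for $h\epsilon\le1/2$ we determine the entire extremal accuracy–robustness frontier.

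## 1 Introduction

Let $X\in\mathbb R^d$ be a covariate with law $\mu$, let $Y$ be its label, and let $\ell\ge0$ be a loss. For a norm $\|\cdot\|$ and a radius $\epsilon>0$, the standard and adversarial risks of a predictor $f$ are
$$R(f)=\mathbb E\,\ell(f(X),Y),\qquad R_\epsilon(f)=\mathbb E\sup_{\|\Delta\|\le\epsilon}\ell(f(X+\Delta),Y).$$
An accurate predictor has to vary as much as the signal does, while a robust predictor can vary only a little on most balls of radius $\epsilon$. Whether the two demands are compatible depends on the geometry of $\mu$.

Bahmani [Bah24] expressed this through a *pseudo-Poincaré constant* of a class $\mathcal F$,
$$C_{\mathcal F,\psi}(\epsilon)=\sup_{f\in\mathcal F}\frac{\inf_y\{\mathbb E\,\ell(f(X),y)+\psi(y)\}}{\mathbb E\sup_{\|\Delta\|\le\epsilon}B(f(X),f(X+\Delta))}.$$
Here $B$ is tied to $\ell$ by quasi-triangle inequalities and $\psi$ is a regularizer. The main theorem of that paper states that every $f\in\mathcal F$ satisfies¹
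$$C_{\mathcal F,\psi}(\epsilon)\,R_\epsilon(f)+(C_{\mathcal F,\psi}(\epsilon)+1)\,R(f)\ge\inf_y\{\mathbb E B(Y,y)+\psi(y)\}.\tag{1}$$

This result leaves three gaps. The constant is estimated only for polynomial ridge functions, and its relation to the classical Poincaré constant is an analogy, valid for a fixed smooth $f$ as $\epsilon\to0$. The bound concerns total risks, so label noise alone can make it vacuous. It also has no converse. We address all three points, working with population risks throughout.

¹ The display in [Bah24] has coefficient $1$ in front of $R_\epsilon(f)$, but its proof gives (1). The larger coefficient is needed, as one sees from $Y=X$ Gaussian, $f(x)=x$ and small $\epsilon$.

### Related Work

Precise trade-offs are known in specific models, including linear regression [JSH20, DS24] and Gaussian mixtures [DHHR23]. Peng and Yang [PY25] obtain adversarial minimax rates in nonparametric regression. Their lower bounds concern the hardest target in a smoothness class, whereas ours hold for every target.

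In classification, Gaussian isoperimetry and concentration give lower bounds for arbitrary classifiers [FFF18, MDM19, Doh19]. The optimal adversarial risk of a given binary problem is the value of a transport problem [BCM19, PJ20]. Bubeck and Sellke [BS23] use isoperimetry to bound the Lipschitz constants of interpolating models from below.

On the analytic side, Tessera [Tes08] compares classical Sobolev inequalities with versions in which the gradient is replaced by the oscillation over a ball. That work is set in locally doubling spaces and does not seek optimal constants. Taking suprema over growing balls is an established tool for comparing perimeter with Minkowski content [CLL14, ADG17], and our smoothing lemma builds on it. We also use a two-set inequality of Friedman and Tillich [FT00]. The extremal role of the Laplace law for Cheeger's inequality is classical [Tal91, BH97], and Section 4 can be read as a sharp finite-radius form of that inequality.

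### Contributions and Remarks

Theorem 1 replaces $C_{\mathcal F,\psi}$ by the Poincaré constant and covers all measurable predictors. For least squares it bounds *excess* risks, and it identifies exactly which coefficients are admissible, for each atomless $\mu$. Proposition 1 gives the optimal counterpart for binary classification. In Section 3, the high-SNR threshold of [Bah24] for ridge targets with Gaussian covariates is improved by a factor superexponential in the degree, and the new threshold is shown to be sufficient as well. Theorem 2 gives exact results at a fixed radius in terms of the Cheeger constant. Theorem 3 gives the sharp exponential rate at large radii in terms of the Poincaré constant.

Optimality in Theorems 1–3 refers to the most favorable target, so a particular target can be harder. For a small class $\mathcal F$, or for data with disconnected support, (1) can remain informative when the Poincaré constant is infinite. We obtain the full frontier in Theorem 2 only for $h\epsilon\le1/2$, and the two bounds of Theorem 3 do not coincide at intermediate radii.

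## 2 Problem Setup and the Main Result

Predictors and losses are Borel. Their suprema over balls are universally measurable, and measures are understood to be completed. We assume that $\mu$ is not a point mass, and write $\operatorname{sd}$ for the standard deviation.

The slope of a Lipschitz function $g$ is $|\nabla g|(x)=\limsup_{y\to x}|g(y)-g(x)|/\|y-x\|$. Where $g$ is differentiable, this is the dual norm of its gradient. The *Poincaré constant* $C_P$ is the smallest constant such that
$$\operatorname{Var}g(X)\le C_P\,\mathbb E|\nabla g|(X)^2$$
for all bounded Lipschitz $g$.

By *least squares* we mean $\ell(u,v)=(u-v)^2$ with $\mathbb EY^2<\infty$. In that case we put
$$\eta(X)=\mathbb E[Y\mid X],\qquad R_*=\mathbb E(Y-\eta(X))^2,\qquad V=\operatorname{Var}\eta(X),$$
and denote the excess risks by $\mathcal E(f)=R(f)-R_*$ and $\mathcal E_\epsilon(f)=R_\epsilon(f)-R_*$.

For a general loss, possibly with vector outputs, let $V_\ell=\sup_\phi\operatorname{Var}\phi(Y)$. The supremum is over real Borel functions $\phi$ with $(\phi(u)-\phi(v))^2\le\ell(u,v)$ for all predictions $u$ and labels $v$. For multiclass classification with the Kullback–Leibler loss, Pinsker's inequality admits $\phi(u)=\sqrt2\sum_{j\in S}u_j$ for any set $S$ of classes. Averaging over $S$ gives $V_\ell\ge\frac12(1-\sum_j\pi_j^2)$, where the $\pi_j$ are the class probabilities.

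For real-valued $f$, let $\overline f(x)$ and $\underline f(x)$ be its supremum and infimum over the closed $\epsilon$-ball at $x$, and let $\omega_f=\max\{\overline f-f,\,f-\underline f\}$. Given a real random variable $W$, set
$$\rho_0=|f(X)-W|,\qquad \rho=\sup_{\|\Delta\|\le\epsilon}|f(X+\Delta)-W|.$$
We use two reductions repeatedly.

**Reduction to $\rho_0$ and $\rho$.** In least squares, take $W=\eta(X)$. Conditioning on $X$ and moving the supremum outside the conditional expectation gives
$$\mathcal E(f)=\mathbb E\rho_0^2,\qquad \mathcal E_\epsilon(f)\ge\mathbb E\rho^2.\tag{2}$$
For a general loss, use the function $\phi\circ f$ and $W=\phi(Y)$. Then $R(f)\ge\mathbb E\rho_0^2$ and $R_\epsilon(f)\ge\mathbb E\rho^2$.

**Reduction to bounded variables.** Clipping $f$ and $W$ to $[-N,N]$ does not increase $\rho_0$, $\rho$ or $\omega_f$. The variance of the clipped $W$ increases to $\operatorname{Var}W$, by monotone convergence in $\frac12\mathbb E(W-W')^2$ with $W'$ an independent copy. To bound $\operatorname{sd}(W)$ from above, we may therefore assume that $f$ and $W$ are bounded.

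The first lemma turns an arbitrary predictor into a Lipschitz one, with no dependence on the dimension.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded and let $0<r<\epsilon$. There is a bounded Lipschitz function $g$ such that, everywhere,*
$$\frac{f+\underline f}2\le g\le\frac{f+\overline f}2,\qquad |\nabla g|\le\frac{\overline f-\underline f}{2r}.$$
*In particular, $|g(X)-W|\le(\rho_0+\rho)/2$ and $|\nabla g|(X)\le\rho/r$ for every $W$.*

*Proof.* Define
$$M_u(x)=\begin{cases}\sup_{\|\Delta\|\le u}f(x+\Delta),&u\ge0,\\ \inf_{\|\Delta\|\le -u}f(x+\Delta),&u<0,\end{cases}\qquad g(x)=\frac1{2r}\int_{-r}^rM_u(x)\,du.$$
The integrand is nondecreasing in $u$. It lies in $[\underline f,f]$ on the negative half of the interval and in $[f,\overline f]$ on the positive half. This gives the bounds on $g$.

Let $\delta=\|x-y\|$. We claim that $M_u(y)\le M_{u+\delta}(x)$ for all $u$. If $u\ge0$ or $u+\delta\le0$, this follows from an inclusion of balls. Otherwise, the balls of radius $-u$ at $y$ and radius $u+\delta$ at $x$ share a point, and the value of $f$ there lies between the two sides.

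By symmetry, $M_{u-\delta}(x)\le M_u(y)\le M_{u+\delta}(x)$. Integrating over $[-r,r]$ gives
$$|g(y)-g(x)|\le\frac{\delta}{2r}\big(M_{r+\delta}(x)-M_{-r-\delta}(x)\big).$$
Hence $g$ is Lipschitz, and taking $\delta\le\epsilon-r$ gives the slope bound. The last assertion holds because $\overline f(X)$ and $\underline f(X)$ are both within $\rho$ of $W$. ∎

**Theorem 1.** *Let $C_P<\infty$, let $\epsilon>0$, and let $f$ be any predictor.*

*(a) For every loss,*
$$\frac12\sqrt{R(f)}+\Big(\frac12+\frac{\sqrt{C_P}}\epsilon\Big)\sqrt{R_\epsilon(f)}\ge\sqrt{V_\ell}.$$

*(b) For least squares,*
$$\frac12\sqrt{\mathcal E(f)}+\Big(\frac12+\frac{\sqrt{C_P}}\epsilon\Big)\sqrt{\mathcal E_\epsilon(f)}\ge\sqrt V.\tag{3}$$

*(c) Conversely, fix any atomless $\mu$, with $C_P$ possibly infinite, and real numbers $a,b,c\ge0$. The inequality*
$$a\sqrt{\mathcal E(f)}+(b+c/\epsilon)\sqrt{\mathcal E_\epsilon(f)}\ge\sqrt V$$
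*holds for all $\epsilon$, $Y$ and $f$ if and only if $c\ge\sqrt{C_P}$, $b\ge1/2$ and $a+b\ge1$.*

Thus the trade-off characterizes the Poincaré inequality, including its constant. It also yields an explicit necessary condition for robustness. Suppose that $R_\epsilon(f)\le(1+\gamma)R_*$ for some $f$, and that $\mathsf{SNR}=V/R_*>\gamma>0$. Since $\mathcal E\le\mathcal E_\epsilon$, inequality (3) forces
$$\epsilon\le\frac{\sqrt{C_P}}{\sqrt{\mathsf{SNR}/\gamma}-1}.\tag{4}$$

*Proof of Theorem 1.* For bounded real $f$ and $W$, take $g$ from Lemma 1. Then
$$\operatorname{sd}(W)\le\|W-g(X)\|_{L^2}+\sqrt{C_P}\,\big\||\nabla g|(X)\big\|_{L^2}.$$
Inserting the bounds of the lemma and letting $r\uparrow\epsilon$ gives
$$\operatorname{sd}(W)\le\frac12\|\rho_0\|_{L^2}+\Big(\frac12+\frac{\sqrt{C_P}}\epsilon\Big)\|\rho\|_{L^2}.\tag{5}$$
The two reductions now prove (a) and (b). Sufficiency in (c) follows from (b) and $\mathcal E\le\mathcal E_\epsilon$.

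For necessity, first take $f$ bounded and Lipschitz, and $Y=f(X)$. Then $\mathcal E=0$ and $\mathcal E_\epsilon=\mathbb E\,\omega_f(X)^2$. The ratio $\omega_f/\epsilon$ is uniformly bounded, and its upper limit as $\epsilon\to0$ is at most $|\nabla f|$. The reverse Fatou lemma gives $\operatorname{Var}f(X)\le c^2\,\mathbb E|\nabla f|(X)^2$, so $c^2\ge C_P$.

Next let $Y=\eta(X)$, where $\eta$ takes only the values $\pm1$, each with probability $1/2$. Then $V=1$. The predictor $\eta$ has $\mathcal E=0$ and $\mathcal E_\epsilon\le4$, and the predictor $0$ has $\mathcal E=\mathcal E_\epsilon=1$. Letting $\epsilon\to\infty$ gives $2b\ge1$ and $a+b\ge1$. ∎

The same argument evaluates the pseudo-Poincaré constant. With the least-squares choices of [Bah24] and $\psi=0$, that constant is $3\sup_{f\in\mathcal F}\operatorname{Var}f(X)/\mathbb E\,\omega_f(X)^2$.

**Corollary 1.** *In this setting, if $C_P<\infty$, every class $\mathcal F$ of square-integrable predictors satisfies*
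$$C_{\mathcal F,0}(\epsilon)\le3\Big(\frac12+\frac{\sqrt{C_P}}\epsilon\Big)^2.$$
*For the class of all such predictors, $\epsilon^2C_{\mathcal F,0}(\epsilon)\to3C_P$ as $\epsilon\to0$. If $\mu$ is atomless, then also $C_{\mathcal F,0}(\epsilon)\to3/4$ as $\epsilon\to\infty$.*

*Proof.* Apply (5) with $W=f(X)$. The Lipschitz and $\pm1$-valued functions in the preceding proof give the matching lower limits. ∎

For the misclassification probability we can be exact at every radius. The tool is an inequality that Friedman and Tillich [FT00] proved for manifolds and other analytic Laplacians. We include a proof for general norms and measures. Assume $C_P<\infty$ and write $t=\epsilon/\sqrt{C_P}$.

**Lemma 2.** *Let $A,A'$ be measurable sets at distance at least $2\epsilon$. If $0\le\alpha\le\mu(A)$ and $0\le\beta\le\mu(A')$, then*
$$1-\alpha-\beta\ge\alpha\beta\sinh^2(2t).$$

*Proof.* It suffices to treat $\alpha=\mu(A)>0$ and $\beta=\mu(A')>0$. Rescale the norm so that $C_P=1$ and $\epsilon=t$. For $0<T<2t$, let
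$$D(x)=\min\{(\operatorname{dist}(x,A)-t+T/2)_+,\,T\}.$$
This function is $1$-Lipschitz, vanishes near $A$, and equals $T$ near $A'$. Choose $c\in[0,T]$ so that $g=\sinh(D-c)$ has mean zero. Its slope vanishes on $A\cup A'$, and $|\nabla g|^2\le1+g^2$ everywhere. Therefore
$$0\ge\mathbb E\big(g^2-|\nabla g|^2\big)\ge\alpha\sinh^2c+\beta\sinh^2(T-c)-(1-\alpha-\beta).$$
Rearranging, and applying the arithmetic–geometric mean inequality to the terms in $e^{2c}$ and $e^{-2c}$, we get
$$2-\alpha-\beta\ge\alpha\cosh2c+\beta\cosh(2T-2c)\ge\sqrt{(\alpha+\beta)^2+4\alpha\beta\sinh^2T}.$$
Square this and let $T\uparrow2t$. ∎

**Proposition 1.** *Consider classification with the $0/1$ loss. If $S$ is a set of classes with $\pi=\mathbb P(Y\in S)\ge1/2$, then every classifier satisfies*
$$R_\epsilon(f)\ge\frac{\pi(1-\pi)\sinh^2(2t)}{1+\pi\sinh^2(2t)}.$$
*For two classes, and every $\pi\in[1/2,1)$ and $t>0$, the right side is the infimum of $R_\epsilon(f)$ over all classifiers and all distributions with $\mathbb P(Y=1)=\pi$ and $C_P\le\epsilon^2/t^2$.*

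*Proof.* Let $A$ consist of the points whose whole $\epsilon$-ball is classified in $S$, and define $A'$ likewise for $S^c$. These sets are at distance at least $2\epsilon$. Write
$$\alpha=\mathbb P(X\in A,\,Y\in S)=\pi-r_1,\qquad\beta=\mathbb P(X\in A',\,Y\notin S)=1-\pi-r_2.$$
Then $r_1,r_2\ge0$ and $R_\epsilon(f)\ge r:=r_1+r_2$. Since $\pi\ge1/2$, we have $\alpha\beta\ge\pi(1-\pi-r)$. Lemma 2 gives $r\ge\pi(1-\pi-r)\sinh^2(2t)$, which is the stated bound.

For optimality, take $d=1$ and $\epsilon=t$. Let $a,b>0$ with $T=a+b>2t$, and put $w(x)=1/(\sinh x\cosh x)$. Let $\mu$ be proportional to
$$w(a)\delta_{-a}+\mathbf 1_{[-a,b]}(x)\operatorname{sech}^2x\,dx+w(b)\delta_b.$$
We have $w'=-\operatorname{sech}^2-\operatorname{csch}^2$. For Lipschitz $g$ with $g(0)=0$, it follows that $(wg^2)'\le(g'^2-g^2)\operatorname{sech}^2$ almost everywhere on $(0,b)$. Integrating, and doing the same for $g(-x)$ on $(0,a)$, shows that $\mathbb Eg^2\le\mathbb E|\nabla g|^2$. Hence $C_P\le1$.

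The normalizing constant is $\coth a+\coth b$, so the two atoms have masses
$$\alpha=\frac{\sinh b}{\cosh a\,\sinh T},\qquad\beta=\frac{\sinh a}{\cosh b\,\sinh T}.$$
The remaining mass is $r=\tanh a\tanh b=\alpha\beta\sinh^2T$. For fixed $T$, choose $a$ so that $\alpha=\pi$, and let $Y=1$ exactly when $X=-a$. Thresholding at the midpoint of $[-a,b]$ is robustly correct on both atoms. Its adversarial risk is therefore at most $r$, and $r=\pi(1-\pi-r)\sinh^2T$. Let $T\downarrow2t$. ∎

## 3 Least Squares Regression with Polynomial Ridge Targets

In this section the norm is Euclidean, and $\lambda_*$ is the largest eigenvalue of the covariance of $X$. The example in [Bah24] is
$$Y=\langle\theta_*,X\rangle^p+Z,$$
where $Z$ is independent, centered noise of variance $\sigma^2$. Put $\mathsf{SNR}_p=\mathbb E\langle\theta_*,X\rangle^{2p}/\sigma^2$. At high SNR, that paper rules out $R_\epsilon(f)\lesssim\sigma^2$ for predictors of the form $\langle\theta,x\rangle^p$ once
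$$\epsilon\gg\min\Bigg\{\frac{C_p^p}{p}\sqrt{\frac{\lambda_*}{\mathsf{SNR}_p}},\ C_p\sqrt{\frac{\lambda_*}{\mathsf{SNR}_p^{1/p}}}\Bigg\}.\tag{6}$$
Here $C_p$ is the $L^{2p}$–$L^2$ equivalence constant of the linear marginals, and $\lesssim$ hides absolute constants.

For log-concave covariates, no restriction on the target or the predictor is needed. The recent proofs of the Kannan–Lovász–Simonovits conjecture (see the preprints [BKL26, BK26]) give $C_P\lesssim\lambda_*$ for every log-concave law. With this input, (3) yields
$$\mathcal E_\epsilon(f)\gtrsim\min\{1,\epsilon^2/\lambda_*\}\,V$$
for all targets and predictors, and at high SNR (4) becomes $\epsilon\lesssim\sqrt{\lambda_*/\mathsf{SNR}}$. The displayed bound is attained, up to constants, by a noiseless linear target along a top eigenvector, predicted either by itself or by its mean. Nothing else in this paper relies on those preprints.

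For Gaussian covariates, Lemma 1 also gives the correct dependence on the degree.

**Proposition 2.** *In the ridge model, let $X\sim\mathrm N(0,I)$ and $\tau=\epsilon\sqrt p$. Then*
$$1+\frac12\Big(\frac\tau{1+\tau}\Big)^2\mathsf{SNR}_p\ \le\ \frac{\inf_fR_\epsilon(f)}{\sigma^2}\ \le\ \Big(1+(e^\tau-1)\sqrt{\mathsf{SNR}_p}\Big)^2,$$
*where the infimum is over all predictors.*

*Proof.* Rescale $Y$ so that $\|\theta_*\|=1$. Let $\xi=\langle\theta_*,X\rangle$ and $m_j=\mathbb E\xi^{2j}$, so that $m_j=(2j-1)m_{j-1}$. Put $\chi=\xi^p-(p-1)\xi^{p-2}$, omitting terms with the factor $p-1$ when $p=1$. Then
$$\mathbb E\,\xi^p\chi=pm_{p-1},\qquad\mathbb E\chi^2=m_{p-1}+(p-1)^2m_{p-2}\le pm_{p-1}.$$
For Lipschitz $g$, Gaussian integration by parts gives $\mathbb E\,g(X)\chi=\mathbb E\,\langle\theta_*,\nabla g(X)\rangle\xi^{p-1}$. For bounded $f$ and $W$, Lemma 1 and the Cauchy–Schwarz inequality therefore give
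$$\mathbb EW\chi\le\|\rho\|_{L^2}\big(\sqrt p+1/\epsilon\big)\sqrt{m_{p-1}}.$$
By clipping and dominated convergence, this also holds for $W=\xi^p$ and arbitrary $f$. Hence $\|\rho\|_{L^2}\ge\sqrt{pm_{p-1}}\,\tau/(1+\tau)$. The lower bound follows from (2) and $pm_{p-1}\ge m_p/2$.

For the upper bound take $f=\eta$. Since $m_{p-j}\le m_p\,(p-j)!/p!$,
$$\|\omega_\eta(X)\|_{L^2}\le\sum_{j=1}^p\binom pj\epsilon^j\sqrt{m_{p-j}}\le\sqrt{m_p}\sum_{j\ge1}\frac{\tau^j}{j!}.$$
Finally, $\sqrt{R_\epsilon(\eta)}\le\sigma+\|\omega_\eta(X)\|_{L^2}$. ∎

At high SNR, an adversarial risk of order $\sigma^2$ is thus achievable if and only if
$$\epsilon\lesssim(p\,\mathsf{SNR}_p)^{-1/2}.$$
In this model $C_p^p=\sqrt{(2p-1)!!}$. The first term of (6), which is the active one at high SNR, therefore exceeds the true threshold by the factor $\sqrt{(2p-1)!!/p}$.

## 4 The Exact Price of Adversarial Robustness

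Theorem 1 is optimal among inequalities of its form that hold at all radii. We now fix the radius, and again allow any norm, with closed unit ball $\mathcal B$. Define a continuous increasing function $\kappa:[0,1]\to[0,\infty]$ by
$$\kappa(u)=\begin{cases}2u,&u\le1/2,\\ \dfrac1{2(1-u)},&u\ge1/2.\end{cases}$$
It satisfies $\kappa(1-u)=1/\kappa(u)$ and $\kappa(u)\ge2u$. The *Cheeger constant* of $\mu$ is the largest $h$ such that
$$\kappa\big(\mu(A+r\mathcal B)\big)\ge e^{hr}\kappa\big(\mu(A)\big)\quad\text{for all Borel }A\text{ and all }r>0.\tag{7}$$
This is the integrated form of the isoperimetric inequality $\mu^+(A)\ge h\min\{\mu(A),1-\mu(A)\}$; see [BH97]. The Laplace density $\frac h2e^{-h|x|}$ on $\mathbb R$ has Cheeger constant $h$ [Tal91] and Poincaré constant $4/h^2$ [BL97].

**Theorem 2.** *Consider least squares. Let $\mu$ have Cheeger constant $h>0$, and put $s=h\epsilon/2$.*

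*(a) For every $\epsilon>0$ and every predictor,*
$$\mathcal E_\epsilon(f)\ge\tanh^2(s)\,V.$$

*(b) If $h\epsilon\le1/2$, then also*
$$\sqrt{\mathcal E_\epsilon(f)}+e^s\sqrt{\mathcal E(f)}\ge(e^s-1)\sqrt V.$$

*(c) For the Laplace law, the constant in (a) is optimal for every $\epsilon$. Moreover, for $h\epsilon\le1/2$ and every $\delta\ge0$,*
$$\inf\Big\{\sqrt{\mathcal E_\epsilon(f)/V}\ :\ \sqrt{\mathcal E(f)/V}\le\delta\Big\}=\max\{e^s(1-\delta)-1,\ \tanh s\},$$
*where the infimum is over all $Y$ with $V>0$ and all $f$.*

*Parts (a) and (b) hold for every loss with $(R,R_\epsilon,V_\ell)$ in place of $(\mathcal E,\mathcal E_\epsilon,V)$.*

In these square-root coordinates the extremal frontier consists of two straight pieces. Full accuracy costs $e^s-1$. Giving up accuracy lowers this cost at the rate $e^s$ until it reaches $\tanh s$, after which nothing more is gained.

The same method sharpens Theorem 1 at large radii. Let $\Psi(t)$ be the infimum of $\mathcal E_\epsilon(f)/V$ over all predictors and all least-squares problems with $V>0$ and $C_P\le\epsilon^2/t^2$.

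**Theorem 3.** *For every $t>0$,*
$$\max\Big\{\frac{t^2}{(1+t)^2},\ 1-4\operatorname{sech}^2t\Big\}\le\Psi(t)\le\tanh^2t.$$

In particular, $\Psi(t)\sim t^2$ as $t\to0$. The best constant predictor has $\mathcal E_\epsilon=V$, so $1-\Psi(t)$ is the largest possible relative gain over it. For every $t$, this gain lies between $\operatorname{sech}^2t$ and $4\operatorname{sech}^2t$.

Both theorems rest on an inequality for random intervals. The usual proof of Cheeger's inequality centers at a median. At a finite radius this leaves an error from the sets whose enlargements have measure above $1/2$. We choose the center so that this error is offset by the intervals that contain the center.

**Lemma 3.** *Let $L\le U$ be bounded random variables and let $\Lambda>1$. Suppose that*
$$\kappa\big(\mathbb P(U>a)\big)\ge\Lambda^2\kappa\big(\mathbb P(L>a)\big)\quad\text{for all }a\in\mathbb R.\tag{8}$$
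*Then*
$$\|U-L\|_{L^2}\ge\frac{\Lambda-1}{\Lambda+1}\operatorname{sd}(U+L).$$

*Proof.* Taking reciprocals and left limits shows that (8) is preserved when $(L,U)$ is replaced by $(-U,-L)$. The two properties of $\kappa$ also give
$$\mathbb P(L>a)\,\mathbb P(U\le a)\le\frac1{4\Lambda^2}.\tag{9}$$

*Step 1: the center.* Choose quartiles $c_U$ and $c_L$ with
$$\mathbb P(U<c_U)\le\tfrac14\le\mathbb P(U\le c_U),\qquad\mathbb P(L>c_L)\le\tfrac14\le\mathbb P(L\ge c_L).$$
We find $c$ such that, with $x=(c_U-c)_+$ and $y=(c-c_L)_+$,
$$\mathbb P(L>c)\le\tfrac12,\qquad\mathbb P(U<c)\le\tfrac12,\tag{10}$$
$$x^2\,\mathbb P(L>c)\le\frac{xy}{2\Lambda},\qquad y^2\,\mathbb P(U<c)\le\frac{xy}{2\Lambda},\tag{11}$$
$$\mathbb E\,(U-c)_+(c-L)_+\ge\frac{xy}2.\tag{12}$$

If $c_U\le c_L$, fix a median of $L$ and let $c$ be the point of $[c_U,c_L]$ nearest to it. The median satisfies (10), and moving it up to $c_U$ or down to $c_L$ preserves (10). Since $x=y=0$, (11) and (12) are trivial.

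If $c_L<c_U$, let $c$ be the smallest $a\in[c_L,c_U]$ for which
$$(c_U-a)^2\,\mathbb P(L>a)\le(a-c_L)^2\,\mathbb P(U\le a).\tag{13}$$
It exists because $a=c_U$ qualifies and both sides are right-continuous. By (9), the smaller side of (13) is always at most $(c_U-a)(a-c_L)/(2\Lambda)$. At $a=c$ this gives the first half of (11). The second half is trivial if $c=c_L$. Otherwise it follows by letting $a\uparrow c$, since (13) fails for $c_L\le a<c$.

In this case (10) follows from the choice of quartiles. The event $\{U\ge c_U,\ L\le c_L\}$ has probability at least $1/2$, which gives (12).

*Step 2: a pointwise bound.* Translate so that $c=0$, and put $H=(\Lambda+\Lambda^{-1})UL-U^2-L^2$. Since
$$(\Lambda-1)^2(U+L)^2-(\Lambda+1)^2(U-L)^2=4\Lambda H,$$
it suffices to show that $\mathbb EH\le0$. Let $\theta=(1-\Lambda^{-2})/2\in(0,1/2)$, write $z_-=(-z)_+$, and define
$$H_1=\theta\big(\Lambda^2L_+^2-U_+^2-U_+^2\mathbf 1_{L\le0}\big),\qquad H_2=\theta\big(\Lambda^2U_-^2-L_-^2-L_-^2\mathbf 1_{U\ge0}\big).$$
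Then
$$H\le H_1+H_2-\Lambda U_+L_-.\tag{14}$$
If $L>0$, this follows from $2UL\le\Lambda L^2+\Lambda^{-1}U^2$, and the case $U<0$ is symmetric. If $L\le0\le U$, it follows from $UL=-U_+L_-$ and $2\theta\le1$.

*Step 3: integration.* We have
$$\mathbb EH_1=\theta\int_0^\infty2a\Big[\Lambda^2\mathbb P(L>a)-\mathbb P(U>a)-\mathbb P(U>a,\,L\le0)\Big]da.$$
For $a\ge x$, the probability $u=\mathbb P(U>a)$ is at most $3/4$. On $[0,3/4]$ we have $\kappa(u)/2\le u+(u-1/2)_+$. Indeed, equality holds on $[0,1/2]$ and at $3/4$, and $\kappa$ is convex. By (8) and (10),
$$\Lambda^2\mathbb P(L>a)\le\kappa(u)/2\le u+(u-1/2)_+\le u+\mathbb P(U>a,\,L\le0).$$
The bracket is therefore nonpositive for $a\ge x$. For $0\le a<x$ it is at most $\Lambda^2\mathbb P(L>0)$. So (11) gives
$$\mathbb EH_1\le\tfrac12\Lambda^2x^2\,\mathbb P(L>0)\le\Lambda xy/4.$$
By symmetry, $\mathbb EH_2\le\Lambda xy/4$. Together with (12) and (14), these bounds give $\mathbb EH\le0$. ∎

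Applying (7) to the sets $\{f>a\}$ and $\{f\le a\}$ shows that every real Borel function $f$ satisfies
$$e^{-h\epsilon}\kappa\big(\mu(\overline f>a)\big)\ \ge\ \kappa\big(\mu(f>a)\big)\ \ge\ e^{h\epsilon}\kappa\big(\mu(\underline f>a)\big).\tag{15}$$
The next lemma deduces from this the optimal bound on the pseudo-Poincaré constant in terms of $h$.

**Lemma 4.** *If $h\epsilon\le1/2$, then $\|\omega_f(X)\|_{L^2}\ge(e^s-1)\operatorname{sd}(f(X))$ for every bounded Borel $f$.*

*Proof.* Subtract a constant so that $0$ is a median of $f(X)$. Write $q=e^s\in(1,4/3]$, $z=|f|$ and $\omega=\omega_f$, and define
$$G=(q-1)\big[(\overline f)_+^2+(\underline f)_-^2-q^2z^2\big]+(2-q)^2z^2\mathbf 1_{\omega\ge z}.$$
We use three elementary relations:
$$(\overline f)_+^2+(\underline f)_-^2\le(z+\omega)^2+(\omega-z)_+^2,$$
$$q\big[\omega^2-(q-1)^2z^2\big]-(q-1)\big[(z+\omega)^2-q^2z^2\big]=\big(\omega-(q-1)z\big)^2,$$
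$$\big(\omega-(q-1)z\big)^2\ge(\omega-z)_+^2+(2-q)^2z^2\mathbf 1_{\omega\ge z}.$$
Since $q-1\le1$, they imply $G\le q[\omega^2-(q-1)^2z^2]$. It remains to show that $\mathbb EG(X)\ge0$.

We have $\mathbb EG(X)=\int_0^\infty2a\,[J_f(a)+J_{-f}(a)]\,da$, where
$$J_f(a)=(q-1)\big[\mu(\overline f>a)-q^2\mu(f>a)\big]+(2-q)^2\mu(f>a,\ \omega\ge f).$$
Fix $a\ge0$ and let $w=2q^2\mu(f>a)\le q^2$. By (15), $\kappa(\mu(\overline f>a))\ge w$. If $w\le1$, the bracket in $J_f(a)$ is nonnegative, and so is $J_f(a)$.

If $w>1$, the bracket is at least $1-\frac1{2w}-\frac w2=-\frac{(w-1)^2}{2w}$. Also, (15) at level $0$ gives $\mu(\underline f>0)\le1/(2q^2)$. As $\omega\ge f$ wherever $\underline f\le0$, we get
$$\mu(f>a,\ \omega\ge f)\ge\frac{w-1}{2q^2}.$$
Using $w\le q^2$ and then $q\le4/3$, we conclude that
$$J_f(a)\ge\frac{w-1}{2q^2}\Big[(2-q)^2-(q-1)(q^2-1)\Big]\ge\frac{w-1}{2q^2}\Big[\frac49-\frac7{27}\Big]\ge0.$$
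The same argument applies to $-f$. ∎

*Proof of Theorem 2.* By the reductions of Section 2, consider bounded real $f$ and $W$. Set
$$U=W+\rho\ge\overline f(X),\qquad L=W-\rho\le\underline f(X).$$
By (15), condition (8) holds with $\Lambda=e^{h\epsilon}=e^{2s}$. Lemma 3 gives $\|\rho\|_{L^2}\ge\tanh(s)\operatorname{sd}(W)$, which proves (a).

For (b), note that $\omega_f(X)\le\rho+\rho_0$ and $\operatorname{sd}(f(X))\ge\operatorname{sd}(W)-\|\rho_0\|_{L^2}$. Lemma 4 then gives
$$\|\rho\|_{L^2}+e^s\|\rho_0\|_{L^2}\ge(e^s-1)\operatorname{sd}(W).$$

For (c), let $X$ have the Laplace law. Take $Y=e^{\beta X}$ and $f(x)=\vartheta e^{\beta x}$, where $0<\beta<h/2$ and $\operatorname{sech}s\le\vartheta\le1$. Then
$$\mathcal E(f)=(1-\vartheta)^2\,\mathbb EY^2,\qquad\mathcal E_\epsilon(f)=\max\{\vartheta e^{\beta\epsilon}-1,\ 1-\vartheta e^{-\beta\epsilon}\}^2\,\mathbb EY^2.$$
As $\beta\uparrow h/2$, the moment $\mathbb EY^2$ diverges while $\mathbb EY$ stays bounded. Hence $\mathbb EY^2/V\to1$, and
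$$\Big(\sqrt{\mathcal E(f)/V},\ \sqrt{\mathcal E_\epsilon(f)/V}\Big)\to\big(1-\vartheta,\ \vartheta e^s-1\big).$$
At $\vartheta=\operatorname{sech}s$ the second coordinate equals $\tanh s$, so (a) is optimal.

For the frontier, take $\vartheta=1$ if $\delta=0$. If $\delta>0$, every $\vartheta$ in the above range with $\vartheta>1-\delta$ meets the accuracy constraint for $\beta$ close to $h/2$, and we let $\vartheta\downarrow\max\{1-\delta,\operatorname{sech}s\}$. This bounds the infimum above by the stated value. Parts (a) and (b) give the matching lower bound. ∎

*Proof of Theorem 3.* The Laplace law with $h=2t/\epsilon$ has $C_P=\epsilon^2/t^2$ and $s=t$, so Theorem 2(c) gives the upper bound. The first lower bound follows from (3) and $\mathcal E\le\mathcal E_\epsilon$.

For the second, define $L$ and $U$ as in the previous proof. Fix $a$, and put $l=\mathbb P(L>a)$ and $u=\mathbb P(U>a)$. The sets $\{\underline f>a\}$ and $\{\overline f\le a\}$ are at distance at least $2\epsilon$, and their measures are at least $l$ and $1-u$. Lemma 2 gives
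$$u(1-l)\ge l(1-u)\cosh^2(2t).$$
For $0<v<1$, the ratio of $\kappa(v)$ to $v/(1-v)$ lies in $[1/2,2]$. Hence (8) holds with
$$\Lambda=\tfrac12\cosh2t=\cosh^2t-\tfrac12,$$
the cases $l=0$ and $u=1$ being trivial. If $\Lambda\le1$, then $1-4\operatorname{sech}^2t$ is negative and there is nothing to prove. Otherwise Lemma 3 yields
$$1-\Psi(t)\le\frac{4\Lambda}{(\Lambda+1)^2}\le\frac4{\Lambda+2}\le4\operatorname{sech}^2t.\qquad∎$$
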